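# Shortest Gaussian factorizations of quadratic-exponential functions of quantum variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many factors are needed to write a $\nu$-mode operator $e^{-X^{\rm T}\Pi X}$, with a positive definite matrix $\Pi$, exactly as a product of Gaussian characteristic functions of real linear combinations of the positions and momenta. The parametric randomization method of Vladimirov, Petersen and James uses $3\nu$ such factors. We show that $3\nu$ is the minimum on a nonempty open set of matrices, and that at least $2\nu+2$ factors are needed whenever $\nu\ge2$. When the symplectic eigenvalues do not exceed 1, which covers all cases of their formula for quadratic-exponential functionals, we determine the least excess over $2\nu$ up to absolute constant factors. It is comparable to the least $r$ for which the $(-1/r)$th power of a characteristic determinant has mean modulus at most 2 over an explicit interval. In particular, for the symplectic eigenvalues $k^{-\alpha}$, the excess is of order $\nu$ if $0\le\alpha<1$ and is bounded if $\alpha\ge1$.

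## 1 Introduction

Exponentials of quadratic forms in positions and momenta describe thermal states of quantum harmonic oscillators, their evolution in imaginary time, and the costs used in quantum risk-sensitive control. For $2\nu$ commuting variables, diagonalization of a positive definite form splits its exponential into $2\nu$ functions of one variable each. For $\nu$ position-momentum pairs, noncommutativity prevents this splitting, although a longer one is available.

Vladimirov, Petersen and James [1] use three factors for each pair in order to compute quadratic-exponential functionals (QEFs) in Gaussian quantum states. Each factor is represented as an average over one auxiliary classical Gaussian variable, and the QEF is then expressed through a determinant of order $3\nu$. The same three-factor identity is a starting point for exact splitting methods for evolution equations [2, 3, 4]. This construction treats the modes separately, so that it might be shortened by factors which mix different modes.

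The present paper determines how much can be saved in this way. We first prove that nothing can be saved near a spectrum of equal symplectic eigenvalues. The main result concerns arbitrary symplectic eigenvalues $1\ge\lambda_1\ge\dots\ge\lambda_\nu>0$. It states that the least number of factors exceeds $2\nu$ by an amount which is comparable, uniformly in $\nu$ and in the spectrum, to the least positive integer $r$ such that
$$
\frac1{\ell_r}\int_0^{\ell_r}\prod_{k=1}^\nu\Big|1-\frac{\lambda_k^2}{\eta^2}\Big|^{-1/r}d\eta\le2,
\qquad
\ell_r:=\frac2r\sum_{k\le\min(r,\nu)}\lambda_k .
$$
For rapidly decreasing spectra in this range, the minimum is exactly $2\nu+2$ when $\nu\ge2$. We also show that adjoining an uncoupled mode can reduce the total number of factors. To our knowledge, only the bounds $2\nu$ (from the rank) and $3\nu$ were available before.

These effects come from the form of the factors. The factors correspond to a restricted class of complex symplectic transvections, whereas $2\nu+1$ unrestricted transvections suffice for any complex symplectic matrix [5]. Also, the later works [6, 7] represent a quadratic exponential, up to a scalar, by averaging a single exponential over $2\nu$ classical variables. That representation is not a product of univariate functions and is not subject to our bounds. Our lower bound uses perturbation determinants in the manner of the Krein and Matsaev theory of Volterra operators [8, 9], together with Kolmogorov's argument for conjugate functions. The upper bound passes through a summability condition on the residues of a reciprocal determinant. A condition of this type characterizes the spectra which can be removed by a rank-one perturbation in the work of Baranov and Yakubovich [10]. Here, the rank is the unknown, the perturbation has a prescribed real structure, and the estimates have to be independent of the dimension.

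Section 2 specifies the factorizations. Section 3 reduces them to a determinant identity and proves the optimality of $3\nu$. Section 4 obtains the spectral lower bound. Section 5 constructs factorizations with bounded excess, which are assembled into the matching upper bound in Section 6. Section 7 treats particular spectra, and Section 8 concludes. Appendices A and B contain auxiliary lemmas on interlacing and on scalar functions.

## 2 Gaussian factorizations and their length

Let $X$ be a vector of $n=2\nu$ self-adjoint quantum variables satisfying the Weyl canonical commutation relations (CCRs), with $[X,X^{\rm T}]=2i\Theta$ and $\det\Theta\neq0$. Let $\Pi$ be a real positive definite symmetric matrix. By Williamson's theorem (see [1, Section 5]), a real invertible linear transformation takes $X$ to a vector $Z=(q_1,p_1,\dots,q_\nu,p_\nu)^{\rm T}$ of positions and momenta such that
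$$
X^{\rm T}\Pi X=\sum_{k=1}^\nu\lambda_k\mathcal H_k,\qquad \mathcal H_k:=q_k^2+p_k^2,\qquad \lambda_1\ge\dots\ge\lambda_\nu>0 .
$$
The CCR matrix of $Z$ is $\frac12J$, where $J:=I_\nu\otimes\mathbf J$ and $\mathbf J:=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. The numbers $\pm\lambda_k$ are the eigenvalues of $2i\Theta\Pi$. We work in the Schrödinger representation.

A *Gaussian factorization of length $m$* is an identity between bounded operators
$$
e^{-X^{\rm T}\Pi X}=e^{-\frac12(v_1^{\rm T}Z)^2}\cdots e^{-\frac12(v_m^{\rm T}Z)^2},\qquad v_k\in\mathbb R^n. \tag{1}
$$
Its right-hand side equals $\mathbf E_{\rm c}(e^{i\omega_1v_1^{\rm T}Z}\cdots e^{i\omega_mv_m^{\rm T}Z})$, where $\mathbf E_{\rm c}$ is the classical expectation over independent standard normal variables $\omega_k$. Inversion turns (1) into a factorization of $e^{X^{\rm T}\Pi X}$ of the kind used in [1], and conversely.

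The least length depends only on the spectrum $\lambda:=(\lambda_1,\dots,\lambda_\nu)$ and is denoted by $m(\lambda)$. We call
$$
\varkappa(\lambda):=m(\lambda)-2\nu
$$
the *excess*. The identity
$$
e^{-\lambda_k\mathcal H_k}=e^{-\frac12\tanh(\lambda_k)q_k^2}\,e^{-\frac12\sinh(2\lambda_k)p_k^2}\,e^{-\frac12\tanh(\lambda_k)q_k^2} \tag{2}
$$
(see [1, Appendix C] and [4, Eq. (2)]) gives $\varkappa(\lambda)\le\nu$.

Some of the results assume that
$$
\lambda_1\le1. \tag{3}
$$
This holds whenever the QEF formula of [1, Theorem 2] applies. Indeed, the spectral radius condition of that theorem implies $2\tanh(\lambda_k)\mathbf E_{\rm q}q_k^2<1$ and $\sinh(2\lambda_k)\mathbf E_{\rm q}p_k^2<1$, where $\mathbf E_{\rm q}$ is the quantum expectation. Multiplying these inequalities and using $\mathbf E_{\rm q}q_k^2\,\mathbf E_{\rm q}p_k^2\ge\frac14$, we obtain $\sinh\lambda_k<1$.

Throughout, $\lambda_k:=0$ for $k>\nu$, and
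$$
t_k:=\tanh\lambda_k,\qquad a_k:=t_k^2,\qquad s_j:=\sum_{k\le j}\lambda_k,\qquad \ell_j:=\frac{2s_j}j,
$$
$$
\Delta_j(\eta):=\prod_{k>j}\Big(1-\frac{\lambda_k^2}{\eta^2}\Big),\qquad \Gamma_j(x):=\prod_{k>j}\Big(1-\frac{a_k}x\Big),\qquad \Delta:=\Delta_0,\qquad \Gamma:=\Gamma_0 .
$$
The symbols $\lesssim$ and $\asymp$ involve absolute constants only.

## 3 A determinant identity and optimality of three factors per mode

Let $T:=\operatorname{diag}(t_1,\dots,t_\nu)\otimes I_2$ and $\Omega:=\sqrt TJ\sqrt T$. With a real $(n\times r)$-matrix $C$ and a real symmetric matrix $D$ of order $r$, we associate
$$
B:=\begin{bmatrix}0&C\\C^{\rm T}&D\end{bmatrix},\qquad W:=\begin{bmatrix}I_n&0\end{bmatrix}\sqrt{I+B^2}, \tag{4}
$$
and the rational functions
$$
\chi(w):=\det(I-B/w),\qquad F(w):=W(wI-B)^{-1}W^{\rm T},
$$
$$
K(w):=wI-D-C^{\rm T}(I+w\Omega)(wI-\Omega)^{-1}C .
$$
The matrix $(I+w\Omega)(wI-\Omega)^{-1}$ is block diagonal with the blocks
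$$
\frac{w(1-a_k)I_2+(1+w^2)t_k\mathbf J}{w^2+a_k}. \tag{5}
$$

Put $K_0(w):=wI-D-C^{\rm T}C/w$. The Schur complement formula and the identity $(I+B^2)(wI-B)^{-1}=(1+w^2)(wI-B)^{-1}-wI-B$ give
$$
\chi(w)=w^{-r}\det K_0(w),\qquad F(w)=\frac1wI+\frac{1+w^2}{w^2}CK_0(w)^{-1}C^{\rm T}. \tag{6}
$$
Since $K=K_0-\frac{1+w^2}wC^{\rm T}(wI-\Omega)^{-1}\Omega C$, two applications of $\det(I-PQ)=\det(I-QP)$ yield
$$
\begin{aligned}
\det(wI-B-W^{\rm T}\Omega W)&=w^{n+r}\chi(w)\det(I-\Omega F(w))\\
&=\det(wI-\Omega)\det K(w).
\end{aligned} \tag{7}
$$
Therefore, $B+W^{\rm T}\Omega W$ is nilpotent if and only if
$$
\det K(w)=\frac{w^r}{\Gamma(-w^2)}. \tag{8}
$$
In that case, (7) and the equality $F(i)=-iI$ imply that
$$
\chi(w)\det(I-\Omega F(w))=1,\qquad \chi(i)=\det(I+iB)=\prod_{k=1}^\nu\cosh^2\lambda_k. \tag{9}
$$

**Lemma 1.** *If (1) holds, even up to a scalar factor, then $r:=m-n\ge1$ and (8) has a solution $(C,D)$. Conversely, if (8) has a solution with $r\le4$, then (1) holds with $m=n+r$ for suitable vectors $v_k$.*

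*Proof.* Write $[v_1\ \cdots\ v_m]=\sqrt{2T}\,W$, where $W$ is for the moment an arbitrary real matrix. The variables $v_k^{\rm T}Z$ have the CCR matrix $W^{\rm T}\Omega W$. Let $B$ be the symmetric matrix which agrees with $W^{\rm T}\Omega W$ on and above the diagonal. Equivalently, $B$ is symmetric and $B+W^{\rm T}\Omega W$ is strictly upper triangular.

By the Weyl CCRs [1, Lemma 2], the product in (1) equals
$$
\mathbf E_{\rm c}\big(e^{-\frac i2\omega^{\rm T}B\omega}\,e^{i\sum_k\omega_kv_k^{\rm T}Z}\big).
$$
Hence, its Weyl symbol is
$$
\prod_{j=1}^m(1+ib_j)^{-1/2}\exp\big(-x^{\rm T}\sqrt T\,W(I+iB)^{-1}W^{\rm T}\sqrt T\,x\big), \tag{10}
$$
where the $b_j$ are the eigenvalues of $B$ and the square roots are principal. By Mehler's formula [11], the Weyl symbol of $e^{-X^{\rm T}\Pi X}$ is $e^{-x^{\rm T}Tx}/\prod_k\cosh\lambda_k$. The two operators are therefore proportional if and only if
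$$
W(I+iB)^{-1}W^{\rm T}=I_n .
$$
With $Q:=W(I+B^2)^{-1/2}$, this condition reads $QQ^{\rm T}=I_n$ and $QBQ^{\rm T}=0$. Thus $m\ge n$, and an orthogonal change of basis in $\mathbb R^m$ brings $(B,W)$ to the form (4). This preserves the nilpotency of $B+W^{\rm T}\Omega W$, so that (8) holds. The case $r=0$ is impossible because $\Omega$ is nonsingular.

Conversely, suppose (8) holds. A real orthogonal change of basis makes the real nilpotent matrix $B+W^{\rm T}\Omega W$ strictly upper triangular. The columns of the transformed matrix $\sqrt{2T}\,W$ then give a product proportional to $e^{-X^{\rm T}\Pi X}$. By (9) and (10), the coefficient is $e^{-i\vartheta/2}$, where $\vartheta:=\sum_j\arctan b_j\in2\pi\mathbb Z$. The matrix $B$ in (4) has at most $r$ eigenvalues of either sign. Hence $|\vartheta|<\pi r/2\le2\pi$, and $\vartheta=0$. ∎

**Theorem 1.** *For any positive spectrum $\lambda$, the excess $\varkappa(\lambda)$ is at least the largest multiplicity among $\lambda_1,\dots,\lambda_\nu$, and $\varkappa(\lambda)\ge2$ if $\nu\ge2$. Moreover, $m(\lambda)=3\nu$ on an open set of spectra containing all those with $\lambda_1=\dots=\lambda_\nu$.*

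*Proof.* The entries of $K$ have at most simple poles, so the poles of $\det K$ have order at most $r$. The order of the pole of the right-hand side of (8) at $it_k$ is the multiplicity of $\lambda_k$. This proves the first assertion.

If $r=1$, then the $\lambda_k$ are distinct, and (5) shows that the residues of the scalar function $K$ at the points $it_k$ are nonpositive. According to (8), these residues are
$$
\frac{(-a_k)^\nu}{2\prod_{j\ne k,\ j\le\nu}(a_j-a_k)}
$$
and alternate in sign. Hence $\nu=1$.

For fixed $r$, the set of spectra for which (8) is solvable is closed in $(0,\infty)^\nu$. Indeed, $\det(I+B^2)=\prod_k\cosh^4\lambda_k$ by (9), so the solutions remain bounded along a convergent sequence of spectra. By the first part of the proof, the union of these sets over $r<\nu$ contains no spectrum with equal entries. Its complement is the required open set. ∎

## 4 A spectral lower bound for the number of factors

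Multiplicities disappear under small perturbations of $\lambda$. A quantity which also detects clusters of eigenvalues is
$$
\varrho(\lambda):=\min\Big\{r\in\{1,2,\dots\}:\ \frac1{\ell_r}\int_0^{\ell_r}|\Delta(\eta)|^{-1/r}d\eta\le2\Big\}. \tag{11}
$$
It is finite because $\ell_r\to0$ and $|\Delta|\ge1$ near the origin. It does not change when $\lambda$ is multiplied by a positive number.

In the next two lemmas, $(C,D)$ is a solution of (8) with $1\le r\le\nu$. We denote the Poisson kernel by $P_\beta(y):=\frac{\beta}{\pi(y^2+\beta^2)}$.

**Lemma 2.** *If $t_{r+1}<\beta\le1$, then $|\chi(i\beta)|\le e^{2s_r/\beta}/\Gamma_r(\beta^2)$.*

*Proof.* Put $A(w):=\sqrt TF(w)\sqrt T$ and
$$
G(w):=\chi(w)\det(I+iA(w))=\det\big(I-(B-iW^{\rm T}TW)/w\big).
$$
For real $w$ outside a finite set, $A(w)$ is real symmetric, and transposition gives $\det(I-JA)=\det(I+JA)$. By (9) and the Cauchy–Schwarz inequality $|\det(I+PQ)|^2\le\det(I+PP^*)\det(I+Q^*Q)$,
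$$
|\chi|^{-2}=|\det(I-(JA)^2)|\le\det(I+A^2)=|\det(I+iA)|^2 .
$$
Thus $|G|\ge1$ almost everywhere on the real line.

The eigenvalues of $B-iW^{\rm T}TW$ lie in the closed lower half-plane. Hence, in the upper half-plane, $\ln|G|$ is the Poisson integral of its nonnegative boundary values. Since $P_\beta\le P_1/\beta$ and $G(i)=\prod_k\frac{1+t_k}{1-t_k}$, it follows that
$$
\ln|G(i\beta)|\le\frac2\beta\sum_k\lambda_k .
$$

The Hermitian part $S$ of $iA(i\beta)$ is positive semi-definite by the definition of $F$. By (6), it differs from $T/\beta$ by a matrix of rank at most $2r$. The Ostrowski–Taussky inequality and eigenvalue interlacing [12] therefore give
$$
|\det(I+iA(i\beta))|\ge\det(I+S)\ge\prod_{k>r}(1+t_k/\beta)^2 .
$$
For $k>r$, convexity of $\operatorname{artanh}$ yields $\lambda_k\le\beta\operatorname{artanh}(t_k/\beta)$, so that
$$
2\lambda_k/\beta-2\ln(1+t_k/\beta)\le-\ln(1-t_k^2/\beta^2).
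$$
The last three displays prove the lemma. ∎

**Lemma 3.** *If $0<\beta\le1$, then*
$$
\frac1\beta\int_0^\beta\sqrt{y/\beta}\;|\Gamma(y^2)|^{-1/(2r)}dy\lesssim|\chi(i\beta)|^{1/(2r)} .
$$

*Proof.* The matrix $H:=-i\Omega$ is Hermitian with eigenvalues $\pm t_k$. Put $R:=\beta I+C^{\rm T}C/\beta$ and
$$
\Phi(y):=C^{\rm T}(I-yH)(yI-H)^{-1}C=C^{\rm T}\big((I-H^2)(yI-H)^{-1}-H\big)C .
$$
Evaluating (8) at $w=iy$ and (6) at $w=i\beta$, we obtain
$$
\frac{y^r}{\Gamma(y^2)}=\det(yI+iD+\Phi(y)),\qquad \beta^r\chi(i\beta)=\det(R+iD).
$$

By simultaneous diagonalization of $R\succ0$ and $D$, there is a real matrix $L$ such that $L^{\rm T}(R+iD)L$ is diagonal and unitary. Its real and imaginary parts are contractions, whence $\beta\|L\|^2\le1$, $\|CL\|^2\le\beta$ and $\|L^{\rm T}DL\|\le1$.

Let $\Psi:=L^{\rm T}\Phi L$. For $0<y<\beta$ away from the poles, $\Psi(y)$ is Hermitian, with eigenvalues $\psi_j$, say. Hadamard's inequality in its eigenbasis gives
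$$
\begin{aligned}
\frac{(y/\beta)^r}{|\Gamma(y^2)\chi(i\beta)|}&=\big|\det\big(L^{\rm T}(yI+iD)L+\Psi(y)\big)\big|\\
&\le\prod_{j=1}^r(2+|\psi_j|)\le5^{r/2}|\det(I+i\Psi(y))| .
\end{aligned} \tag{12}
$$

For $\operatorname{Im}y>0$, the Hermitian part of $i\Psi(y)$ is positive semi-definite. Therefore,
$$
f(y):=\exp\Big(\frac1{2r}\operatorname{Tr}\ln(I+i\Psi(y))\Big)
$$
is holomorphic there, with $|\arg f|\le\pi/4$. Also, $\|\Psi(i\beta)\|\le1$, because $|1-i\beta t|/|i\beta-t|\le1/\beta$ for real $t$. The positive harmonic function $\operatorname{Re}f$ majorizes the Poisson integral of its boundary values, so that
$$
\int_{\mathbb R}|f|P_\beta\,dy\le\sqrt2\operatorname{Re}f(i\beta)\le2 .
$$
Since $P_\beta\ge1/(2\pi\beta)$ on $[0,\beta]$, the assertion follows by integrating the $(2r)$th root of (12). ∎

**Theorem 2.** *Under the condition (3), $\varrho(\lambda)\lesssim\varkappa(\lambda)$.*

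*Proof.* Take a solution of (8) with $r:=\varkappa(\lambda)$. Put $\ell:=\ell_r\le2$ and $\beta:=\tanh\ell$. Then $s_r/\beta\lesssim r$, and
$$
\frac{t_{r+1}}\beta\le\frac{\tanh(\ell/2)}{\tanh\ell}\le\frac{1+\tanh^21}2<0.8 .
$$
With $U:=\Gamma_r(\beta^2)^{-1/(2r)}$, Lemmas 2 and 3 give
$$
\frac1\beta\int_0^\beta\sqrt{y/\beta}\;|\Gamma(y^2)|^{-1/(2r)}dy\lesssim U. \tag{13}
$$
For $0.8\beta\le y\le0.9\beta$, Bernoulli's inequality shows that
$$
|\Gamma(y^2)|\le e^{2s_r/y}\,\Gamma_r(0.81\beta^2)\le e^{2s_r/y}\,\Gamma_r(\beta^2)^{1/0.81}.
$$
Restricting the integral in (13) to this interval yields $U^{1/0.81}\lesssim U$, and hence $U\lesssim1$.

In particular, $\sum_{k>r}t_k^2\le2r\beta^2\ln U\lesssim r$, so that $\sum_k\lambda_k^2\lesssim r$ by (3). Furthermore, (13) and the Cauchy–Schwarz inequality give $\int_0^\beta|\Gamma(y^2)|^{-1/(4r)}dy\lesssim\beta$. The substitution $y=\tanh\eta$ and Lemma 8 of Appendix B now lead to
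$$
\int_0^\ell|\Delta(\eta)|^{-1/(4r)}d\eta\le c\ell
$$
with an absolute constant $c$.

For any integer $N\ge4$, we have $\ell/N\le\ell_{Nr}\le\ell$. By Jensen's inequality, the mean of $|\Delta|^{-1/(Nr)}$ over $[0,\ell_{Nr}]$ is at most $(cN)^{4/N}$. This is less than 2 for a sufficiently large absolute constant $N$, and so $\varrho(\lambda)\le Nr$. ∎

## 5 Factorizations with bounded excess

We now adjoin one more mode, whose eigenvalue $\lambda_0$ satisfies
$$
a_0:=t_0^2\ge4a_1,\qquad t_0:=\tanh\lambda_0 . \tag{14}
$$
The function $\Gamma$ still refers to $\lambda_1,\dots,\lambda_\nu$ only, while $\varkappa(\lambda_0,\lambda)$ is the excess over $2(\nu+1)$. The condition (3) is not needed in this section.

**Lemma 4.** *Suppose (14) holds and there are points $z_k\in(a_{k+1},a_k)$, $k=1,\dots,\nu$, such that*
$$
\prod_{k=1}^\nu\frac{a_k}{z_k}\le8,\qquad \Gamma(z_k)\notin\big(-2^{12}z_k^2/a_0^2,\ 0\big). \tag{15}
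$$
*Then $\varkappa(\lambda_0,\lambda)=2$.*

*Proof.* In view of Lemma 1 and Theorem 1, it suffices to solve (8) for the enlarged spectrum with $r=2$. In the variable $x=-w^2$, this equation is
$$
\det K=-R(x),\qquad R(x):=\frac{x^2}{(x-a_0)\Gamma(x)} .
$$
Let $d:=\sqrt{2^{-11}a_0}$, and put
$$
h(x):=d\,\frac{1-x}{1-x/a_0}\prod_{k=1}^\nu\frac{1-x/z_k}{1-x/a_k},\qquad S:=h^2-d^2+R .
$$

We claim that $S(z_k)<0$ for $k=0,\dots,\nu$, where $z_0:=a_0/2$. If $k\ge1$, then $h(z_k)=0$, while (14) and (15) give $R(z_k)\le\frac43\,2^{-12}a_0<d^2$. At $z_0$, a telescoping product gives
$$
|h(z_0)|\le16d\prod_{k=1}^\nu\frac{z_0-a_{k+1}}{z_0-a_k}=\frac{16dz_0}{z_0-a_1}\le32d .
$$
Hence $h(z_0)^2\le a_0/2\le-R(z_0)$, and the claim follows.

The function $h$ has a simple pole at each of $a_0,\dots,a_\nu$, with a real residue $h_k\ne0$. Thus $S\to+\infty$ at $a_k$, and $S$ has a zero $\phi_k\in(z_k,a_k)$. These zeros interlace with the poles, so that
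$$
f(x):=\prod_{k=0}^\nu\frac{x-\phi_k}{x-a_k}=1+\sum_{k=0}^\nu\frac{f_k^2}{x-a_k}
$$
with $f_k>0$. Since $S(0)=0$ and $S(x)/x\to1$ at infinity, the function $g:=S/(xf)$ tends to 1 at infinity, and its only singularities are simple poles at the $a_k$. Computing their residues, we find that
$$
g(x)=1+\sum_{k=0}^\nu\frac{g_k^2}{x-a_k},\qquad g_k:=\frac{h_k}{t_kf_k}.
$$
Similarly, the partial fraction expansion of $h(x)/(1-x)$ gives
$$
h(x)=\sum_{k=0}^\nu\frac{1-x}{1-a_k}\,\frac{t_kf_kg_k}{x-a_k}.
$$

Form $C$ by stacking the blocks $\operatorname{diag}(f_k,g_k)/\sqrt{1-a_k}$, and let $D:=\left[\begin{smallmatrix}0&d\\d&0\end{smallmatrix}\right]$. By (5),
$$
K=\begin{bmatrix}wf&h-d\\-h-d&wg\end{bmatrix},\qquad \det K=-xfg+h^2-d^2=-R .
$$
∎

The condition (15) has to hold in every gap of the spectrum. At the cost of four more factors, it can be replaced with an integral condition.

**Lemma 5.** *Suppose (14) holds and*
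$$
\Upsilon:=\int_0^{a_1}|\Gamma(x)|^{-1/2}dx\le2^{-7}a_0 .
$$
*Then $\varkappa(\lambda_0,\lambda)\le6$.*

*Proof.* The $a_k$ are distinct because $\Upsilon$ is finite. We lower them twice in an interlacing fashion, keeping $a_0$ fixed, and verify (15) for the result. By Lemma 7 of Appendix A, each step costs at most two factors.

*First step.* Let $u_k:=1/a_k$ and $\varphi(u):=u^{-2}|\Gamma(1/u)|^{-1/2}$, so that $\int_{u_1}^\infty\varphi\,du=\Upsilon$. The function $\varphi$ is logarithmically convex on each interval $(u_k,u_{k+1})$ and decreases on $(u_\nu,\infty)$. Cutting at its minima in the gaps divides $[u_1,\infty)$ into intervals $U_k\ni u_k$ on which $\varphi$ decreases away from $u_k$. The numbers $\mu_k:=\Upsilon^{-1}\int_{U_k}\varphi\,du$ sum to 1, and
$$
|u-u_k|\varphi(u)\le\Upsilon\mu_k,\qquad u\in U_k\setminus\{u_k\}. \tag{16}
$$

Let $\xi_1,\dots,\xi_\nu$ be independent and uniformly distributed on $(0,1)$. By Lemma 9,
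$$
\widehat\Gamma(x):=\Gamma(x)\Big(1+\sum_k\frac{\xi_k\mu_ka_k}{x-a_k}\Big)=\prod_k\Big(1-\frac{\widehat a_k}x\Big),\qquad \widehat a_k\in(a_{k+1},a_k).
$$
Fix $x$ with $u=1/x\in U_k\setminus\{u_k\}$. The value $\widehat\Gamma(x)$ is an affine function of $\xi_k$. By (16), the modulus of its slope is
$$
\frac{|\Gamma(x)|\mu_ku}{|u-u_k|}\ge\frac{x|\Gamma(x)|^{1/2}}\Upsilon .
$$
Hence the event $|\widehat\Gamma(x)|<\epsilon$ has probability at most $2\epsilon\Upsilon x^{-1}|\Gamma(x)|^{-1/2}$. As in the Kac–Rice formula, we use the inequality
$$
\gamma:=\sum_k\frac{\widehat a_k}{|\widehat\Gamma'(\widehat a_k)|}\le\liminf_{\epsilon\to0}\frac1{2\epsilon}\int_0^{a_1}x\,\mathbf 1_{\{|\widehat\Gamma(x)|<\epsilon\}}dx .
$$
Fatou's lemma gives $\mathbf E_{\rm c}\gamma\le\Upsilon^2$. Fix a realization with $\gamma\le2^{-14}a_0^2$.

*Second step.* With $\gamma_k:=\widehat a_k/\widehat\Gamma'(\widehat a_k)$ and $\sigma:=\sum_k\widehat a_k$, we have
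$$
\frac x{\widehat\Gamma(x)}=x+\sigma+\sum_k\frac{\gamma_k}{x-\widehat a_k}.
$$
Consider the functions
$$
\psi_1(x):=1+\frac x\gamma\sum_k\frac{|\gamma_k|}{x-\widehat a_k},\qquad \psi_2(x):=1+\frac x\gamma\sum_k\frac{|\gamma_k|+\gamma_k}{x-\widehat a_k},
$$
which satisfy $\psi_1(\infty)=2$ and $\psi_2(\infty)\le3$. By Lemma 9,
$$
\widetilde\Gamma(x):=\tfrac12\widehat\Gamma(x)\psi_1(x)=\prod_k\Big(1-\frac{\widetilde a_k}x\Big),\qquad \widetilde a_k\in(\widehat a_{k+1},\widehat a_k),
$$
where $\widehat a_{\nu+1}=\widetilde a_{\nu+1}:=0$. Moreover,
$$
\widetilde\Gamma(x)+\frac{x^2}{2\gamma}=\frac12\widehat\Gamma(x)\Big(\psi_2(x)+\frac{x(x+\sigma)}\gamma\Big),\qquad |\widetilde\Gamma(\widehat a_k)|=\frac{\widehat a_k^2}{2\gamma}.
$$

The set $E:=\{x>0:\ -x^2/(2\gamma)<\widetilde\Gamma(x)<0\}$ therefore contains none of the $\widehat a_k$. On $E$, the functions $\psi_1$ and $\psi_2+x(x+\sigma)/\gamma$ have opposite signs, so that $\psi_1<0$ or $\psi_2<0$. Lemma 9 gives $\int_Edx/x\le\ln6$.

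Each gap $(\widetilde a_{k+1},\widetilde a_k)$ contains points outside $E$, namely $\widehat a_{k+1}$ if $k<\nu$, and all sufficiently small $x$ if $k=\nu$. Let $z_k^*$ be the supremum of the points of this gap outside $E$. Then $(z_k^*,\widetilde a_k)\subset E$, whence $\prod_k\widetilde a_k/z_k^*\le6$. Points $z_k\notin E$ in the gaps, taken close enough to $z_k^*$, satisfy (15) for $\widetilde\Gamma$, since $1/(2\gamma)\ge2^{12}/a_0^2$. An application of Lemma 4 completes the proof. ∎

## 6 A matching upper bound

We will divide the modes into about $\varrho(\lambda)$ groups, each satisfying the hypotheses of Lemma 5. The large eigenvalue $\lambda_0$ for each group will be borrowed from the leading modes. The following lemma is used to show that they can supply it.

**Lemma 6.** *With $r:=\varrho(\lambda)$, there is an absolute constant $c_0$ such that*
$$
k\lambda_k\le c_0s_r,\qquad k\ge1. \tag{17}
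$$
*Under the condition (3), also $\sum_k\lambda_k^2\lesssim r$.*

*Proof.* By the inequality between the arithmetic and geometric means,
$$
|\Delta(\eta)|\le|\Delta_j(\eta)|\Big(1+\frac{s_j}{j\eta}\Big)^{2j},\qquad \eta>0,\quad j\ge1. \tag{18}
$$
Let $\ell:=\ell_r$, and let $\ln^\pm$ be the positive and negative parts of the logarithm. Then
$$
\ln^-|\Delta_r|\le r|\Delta|^{-1/r}+2r\ln\big(1+\ell/(2\eta)\big),
$$
and (11) gives $\int_0^\ell\ln^-|\Delta_r|\,d\eta\lesssim r\ell$.

Since $\lambda_{r+1}\le\ell/2$, the function $-\eta^2\ln\Delta_r(\eta)$ is nonnegative and nonincreasing for $\eta>\ell/2$. It follows that $-\ln\Delta_r(\eta)\lesssim r\ell^2/\eta^2$ for $\eta\ge\ell$. The identity $\int_0^\infty\ln|1-\eta^{-2}|\,d\eta=0$ now implies that
$$
\int_0^\infty\ln^+|\Delta_r|\,d\eta=\int_0^\infty\ln^-|\Delta_r|\,d\eta\lesssim s_r .
$$
For $r<k\le\nu$, the Poisson formula gives
$$
(k-r)\ln2\le\ln\Delta_r(i\lambda_k)=\int_{\mathbb R}P_{\lambda_k}\ln|\Delta_r|\,d\eta\lesssim s_r/\lambda_k .
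$$
Together with $\min(k,r)\lambda_k\le s_r$, this proves (17). Under (3), we have $s_r\le r$, so that $\sum_k\lambda_k^2\le r+c_0^2s_r^2/r\lesssim r$. ∎

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ such that, for every $\nu\ge1$ and every spectrum $1\ge\lambda_1\ge\dots\ge\lambda_\nu>0$, the least length of a Gaussian factorization (1) satisfies*
$$
2\nu+c_1\varrho(\lambda)\le m(\lambda)\le2\nu+c_2\varrho(\lambda),
$$
*where $\varrho$ is given by (11).*

*Proof.* The lower bound is Theorem 2. Let $r:=\varrho(\lambda)$, and let $0<\epsilon\le1/9$ be an absolute constant to be chosen later. The constants implied by $\lesssim$ below do not depend on $\epsilon$.

*Choice of the leading modes.* Let $N:=\lceil e^{c_0/\epsilon^2}\rceil$. There is an integer $j\in[r,Nr]$ with $j\lambda_j\le\epsilon s_j$. Otherwise, summation of $\lambda_j>\epsilon s_r/j$ would give $s_{Nr}>\epsilon s_r\ln N$, and then $Nr\lambda_{Nr}>\epsilon^2s_r\ln N\ge c_0s_r$, contrary to (17).

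If $j\ge\nu$, then $\varkappa(\lambda)\le\nu\le Nr$. Assume therefore that $j<\nu$, and put
$$
M:=8j,\qquad \lambda_0:=\frac{s_j}{9j},\qquad \tau:=a_j .
$$
Then $\lambda_j\le9\epsilon\lambda_0$, $\tau\le81\epsilon^2\lambda_0^2$, and $a_0=\tanh^2\lambda_0\ge\lambda_0^2/2$. Divide the indices $k>j$ into $M$ classes according to their residues modulo $M$. Let $G_l(x)$ be the product of $1-a_k/x$ over the $l$th class, so that $\prod_lG_l=\Gamma_j$.

*The integral condition for each class.* The numbers $a_k$ from any two classes interlace. Hence, after cancellation of common factors, $G_{l'}/G_l-1$ is a sum of simple fractions with real poles and residues of one sign. The sum of the residues is, up to sign, an alternating sum of decreasing numbers $a_k$, and has modulus at most $\tau$. Boole's identity (20) shows that $|G_{l'}/G_l-1|>u$ on a set of measure at most $2\tau/u$. Consequently,
$$
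\int_0^\tau|G_{l'}/G_l|^{3/4}dx\lesssim\tau .
$$
Apply Hölder's inequality to
$$
|G_l|^{-1/2}=|\Gamma_j|^{-1/(2M)}\prod_{l'=1}^M|G_{l'}/G_l|^{1/(2M)},
$$
with the exponent 3 for the first factor and $3M/2$ for each of the others. With $\delta:=3/(2M)=3/(16j)$, this gives
$$
\int_0^\tau|G_l|^{-1/2}dx\lesssim\tau^{2/3}\Big(\int_0^\tau|\Gamma_j|^{-\delta}dx\Big)^{1/3}. \tag{19}
$$

Substitute $x=\tanh^2\eta$, so that $dx\le2\eta\,d\eta$. Since $\delta\sum_k\lambda_k^2\lesssim1$ by Lemma 6, it follows from Lemma 8 and (18) that
$$
\int_0^\tau|\Gamma_j|^{-\delta}dx\lesssim\int_0^{\lambda_0}\eta\Big(1+\frac{9\lambda_0}\eta\Big)^{3/8}|\Delta|^{-\delta}d\eta\lesssim\lambda_0\int_0^{\lambda_0}|\Delta|^{-\delta}d\eta .
$$
Furthermore, $1\le\ell_r/\lambda_0\le18j/r$. Jensen's inequality and (11) yield
$$
\frac1{\lambda_0}\int_0^{\lambda_0}|\Delta|^{-\delta}d\eta\le\Big(\frac{36j}r\Big)^{3r/(16j)}\lesssim1 .
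$$
The right-hand side of (19) is thus $\lesssim\epsilon^{4/3}a_0$. Choose $\epsilon$ so small that the left-hand side of (19) is at most $2^{-7}a_0$ and $4\tau\le a_0$. Then Lemma 5 applies to every nonempty class together with $\lambda_0$.

*Assembly.* Since $\sum_{k\le j}\lfloor\lambda_k/\lambda_0\rfloor\ge9j-j=M$, we can assign an index $k(l)\le j$ to each class so that every $k\le j$ is used $n_k\le\lambda_k/\lambda_0$ times. The operators $\mathcal H_k$ commute, and hence
$$
e^{-X^{\rm T}\Pi X}=\prod_{k\le j}e^{-(\lambda_k-n_k\lambda_0)\mathcal H_k}\ \prod_{l=1}^M\exp\Big(-\lambda_0\mathcal H_{k(l)}-\sum_{k\text{ in class }l}\lambda_k\mathcal H_k\Big).
$$
The first product needs at most $3j$ factors by (2). A class with $\nu_l$ modes needs at most $2(\nu_l+1)+6$ factors, by Lemma 5 or, if $\nu_l=0$, by (2). The total is at most
$$
3j+2(\nu-j)+8M=2\nu+65j\le2\nu+65Nr .
$$
∎

Since $\varrho$ is scale invariant, Theorem 3 implies that $\varkappa(\theta\lambda)\asymp\varkappa(\lambda)$ for $0<\theta\le1$ under the condition (3). Thus, a decrease in the risk sensitivity parameter changes the excess by at most a constant factor, even in the classical limit $\theta\to0$.

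## 7 Power-law, lacunary and enlarged spectra

The next theorem applies these bounds to three families of spectra. In particular, it locates the rate of decay at which the excess stops being proportional to the number of modes.

**Theorem 4.**

*(a) Let $\lambda_k=\theta k^{-\alpha}$ for $k=1,\dots,\nu$, with $0<\theta\le1$. If $0\le\alpha<1$, then $m(\lambda)\ge(2+c_\alpha)\nu$. If $\alpha\ge1$, then $m(\lambda)\le2\nu+c_\alpha$. In both cases, $c_\alpha>0$ depends only on $\alpha$.*

*(b) If $\nu\ge2$, $\lambda_1\le1$ and $\lambda_{k+1}\le\lambda_k/16$ for all $k$, then $m(\lambda)=2\nu+2$.*

*(c) Let $\lambda_1,\dots,\lambda_\nu\in[\frac12,1]$ be distinct. Then $m(\theta\lambda)\ge(2+c)\nu$ for all $0<\theta\le1$, with an absolute constant $c>0$. However, the spectrum with one more mode satisfies $m(1,\theta\lambda)=2\nu+4$ for all sufficiently small $\theta>0$.*

*Proof.* (a) By Theorem 3, it suffices to estimate $\varrho$, and we may take $\theta=1$. If $\alpha<1$, then (17) with $k=\nu$ gives $\nu^{1-\alpha}\le c_0\varrho^{1-\alpha}/(1-\alpha)$, as required.

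If $\alpha\ge1$, put $z:=\eta^{-1/\alpha}$. Since $|1-u^\alpha|\ge|1-u|$ for $u>0$,
$$
|\Delta(\eta)|\ge\prod_{k=1}^\nu\Big|1-\frac{z^2}{k^2}\Big|\ge\frac{|\sin\pi z|}{\pi z}.
$$
For $z\le\nu+1$, the second inequality follows from Euler's product. For $z\ge\nu+1$, the finite product increases from the value $\binom{2\nu+1}\nu\ge1$. Consequently, $\int_0^2|\Delta|^{-1/2}d\eta$ is bounded by a number $A_\alpha$ independent of $\nu$. As $2/r\le\ell_r\le2$, Jensen's inequality bounds the mean in (11) by $(A_\alpha r/2)^{2/r}$ for $r\ge2$. This is less than 2 for some $r$ depending only on $\alpha$.

(b) Number the eigenvalues from 0, as in Section 5. Since $\frac34u\le\tanh u\le u$ on $[0,1]$, we have $a_{k+1}\le a_k/144$. Take $z_k:=a_k/(1+2^{-k})$ for $k\ge1$, so that $\prod_ka_k/z_k\le e$. In $\Gamma(z_k)$, the $k$th factor has modulus $2^{-k}$, the earlier factors have modulus at least 1, and the later ones have product at least $\frac12$. Hence
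$$
|\Gamma(z_k)|\ge2^{-k-1}\ge2^{12-14k}\ge2^{12}z_k^2/a_0^2,
$$
and Lemma 4 applies.

(c) The inequality (17) gives $\nu/2\le c_0\varrho(\lambda)$, which proves the first assertion in view of Theorem 3. For the second, fix $\epsilon>0$ so small that $(1-\epsilon)^{-\nu}\le8$ and $(1-\epsilon)\lambda_k^2>\lambda_{k+1}^2$ for $k=1,\dots,\nu$. For the spectrum $\theta\lambda$, take $z_k:=(1-\epsilon)\tanh^2(\theta\lambda_k)$. As $\theta\to0$, these points eventually lie in the required gaps and tend to 0, while the values $\Gamma(z_k)$ have nonzero limits. Lemma 4 therefore applies with $\lambda_0=1$. ∎

For $\nu>4/c$, part (c) provides a tensor product of two Gibbs operators whose shortest Gaussian factorization is shorter than that of one of its two components.

## 8 Conclusion

The length $3\nu$ of the factorization used in [1] cannot be reduced in general, and no positive definite form in $\nu\ge2$ modes admits fewer than $2\nu+2$ Gaussian factors. Both values are attained. For symplectic eigenvalues not exceeding 1, we have shown that the integral (11) determines the least excess over $2\nu$ up to absolute constant factors. We have not optimized these constants, and the one in the upper bound is large. The exact value of $m(\lambda)$ for a general spectrum, and a two-sided estimate which is uniform in $\lambda_1$, remain open.

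## Appendix A. Interlacing of symplectic spectra

The identity (2) allows all the eigenvalues to be raised at once by two additional factors.

**Lemma 7.** *If $\lambda_1\ge\lambda_1'\ge\lambda_2\ge\dots\ge\lambda_\nu\ge\lambda_\nu'>0$, then $m(\lambda)\le m(\lambda')+2$.*

*Proof.* Let $q$ and $p$ be the vectors of positions and momenta. For a real positive definite matrix $A$ of order $\nu$, put
$$
\mathcal E(A):=e^{-q^{\rm T}Aq}e^{-p^{\rm T}p}e^{-q^{\rm T}Aq}.
$$
Suppose $A$ has the eigenvalues $\frac12\sinh^2\lambda_k$. A common rotation of $q$ and $p$, followed by reciprocal scalings of $q_k$ and $p_k$, transforms $\mathcal E(A)$ into the product of the operators (2). These transformations are linear and canonical, so the least length of a Gaussian factorization of $\mathcal E(A)$ is $m(\lambda)$.

Let $A':=\operatorname{diag}(\frac12\sinh^2\lambda_k')$. By the converse of the interlacing theorem for rank-one perturbations [12, Section 4.3], there is a real vector $v$ such that $A'+vv^{\rm T}$ has the eigenvalues $\frac12\sinh^2\lambda_k$. It remains to observe that
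$$
\mathcal E(A'+vv^{\rm T})=e^{-(v^{\rm T}q)^2}\,\mathcal E(A')\,e^{-(v^{\rm T}q)^2}.
$$
∎

## Appendix B. Auxiliary properties of scalar functions

The first lemma compares the two products introduced in Section 2.

**Lemma 8.** *For $j\ge0$ and $\eta>0$,*
$$
e^{-\sum_k\lambda_k^2}|\Delta_j(\eta)|\le|\Gamma_j(\tanh^2\eta)|\le e^{\sum_k\lambda_k^2}|\Delta_j(\eta)| .
$$

*Proof.* The function $g(u):=\ln(\sinh u/u)$ satisfies $0<g''\le\frac13$ on $\mathbb R$. The addition formulas give
$$
\ln\frac{1-\tanh^2\lambda_k/\tanh^2\eta}{1-\lambda_k^2/\eta^2}=g(\eta+\lambda_k)+g(\eta-\lambda_k)-2g(\eta)-2\ln\cosh\lambda_k .
$$
The right-hand side lies in $[-\lambda_k^2,\lambda_k^2/3]$. Summation over $k>j$ proves the lemma. ∎

**Lemma 9.** *Let $\psi(x):=c+x\sum_{k=1}^N\frac{d_k}{x-x_k}$, where $c>0$, $d_k>0$ and $x_1>\dots>x_N>x_{N+1}:=0$. Then*
$$
\psi(x)=\psi(\infty)\prod_{k=1}^N\frac{x-y_k}{x-x_k}\quad\text{with}\quad y_k\in(x_{k+1},x_k),\qquad \int_{\{x>0:\ \psi(x)<0\}}\frac{dx}x=\ln\frac{\psi(\infty)}{\psi(0)} .
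$$

*Proof.* The function $\psi$ decreases between its poles and is positive at 0 and to the right of $x_1$. It therefore has one zero $y_k$ in each gap and is negative exactly on the intervals $(y_k,x_k)$. This gives the product formula, whose value at $x=0$ shows that $\prod_kx_k/y_k=\psi(\infty)/\psi(0)$. ∎

Terms with $d_k=0$ are omitted when Lemma 9 is applied. The lemma is a multiplicative version of Boole's identity [13], which states that, for real $x_k$, positive $d_k$ and $u>0$,
$$
\operatorname{mes}\Big\{x\in\mathbb R:\ \Big|\sum_k\frac{d_k}{x-x_k}\Big|>u\Big\}=\frac2u\sum_kd_k . \tag{20}
$$
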